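# Sharp tolerances for quasivariational inequalities with nonconvex ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a closed cone with nonempty interior in a normed space, not assumed convex, we find the least ε for which all normalized vector quasivariational inequalities satisfying the usual compactness and continuity conditions have ε-solutions. We compare it with the tolerance needed by optimization problems with values in the unit ball. In an infinite dimensional Hilbert space, if tolerance ε suffices for optimization, then the worst tolerance for variational inequalities is $(1+o(1))\sqrt\varepsilon$ as $\varepsilon\to0$. In an infinite dimensional Banach space it is $\varepsilon^{1-1/p+o(1)}$, where $p$ is the supremum of the Rademacher types. If $p=1$, no nontrivial bound holds.

*Keywords:* ε-solutions, quasivariational inequalities, quasioptimization problems, nonconvex cones, Rademacher type.

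## 1. Introduction and preliminaries

Existence theorems for vector variational inequalities [3] and for approximately efficient points [16] usually assume a convex ordering cone. Hai and Khanh [5] dropped this assumption in their study of ε-solutions of quasiequilibrium problems, and measured the error by the distance to $Y\setminus-\mathrm{int}\,C$. Their theorems require quasiconvexity of the data at the level ε, and are applied to quasivariational inequalities and quasioptimization problems. For a nonconvex cone, however, even linear data may violate this requirement. It is then natural to ask which tolerance can still be guaranteed, and whether optimization problems need as much tolerance as variational inequalities.

The closest earlier results we know concern exact solutions. In social choice theory, undominated points exist when no point lies in the convex hull of the points dominating it, and cycles arise when this condition fails; see [4,13,15,17]. Similarly, a walk with steps from a finite set can be kept bounded exactly when the convex hull of the set contains the origin (cf. [10]). At tolerance zero, the two classes of problems thus have the same obstruction. We show that at positive tolerance they differ by a power determined by the geometry of $Y$. We have not found an earlier comparison of this kind.

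One ingredient is Maurey's sampling method [14]. It underlies the no-dimensional Carathéodory theorem, which holds exactly in spaces of nontrivial type; see [8,9]. That theorem provides one short average of given vectors. Here we need a small convex set in which *every* point can be improved.

This section fixes the setting. Section 2 determines the tolerance and proves the comparison theorems. Section 3 treats Corollary 3.1 of [5] and the cones of voting rules.

Let $Y$ be a real normed space with closed unit ball $B_Y$. An *ordering cone* is a closed set $C\ne Y$ with $\mathrm{int}\,C\neq\emptyset$ and $sC=C$ for all $s>0$. Put
$$U=-\mathrm{int}\,C,\qquad \rho(z)=d(z,Y\setminus U).$$
Then $0\notin U$, and $\rho$ is 1-Lipschitz and positively homogeneous, with $\rho(z)\le\|z\|$. The set $\{\rho\le\varepsilon\}$ is $\mathrm{comp}(-\mathrm{int}\,C)^\varepsilon_1$ in the notation of [5].

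Data $(A,K,T)$ are called *admissible* if:

- $A$ is a nonempty compact convex subset of a Hausdorff topological vector space $X$;
- $K:A\to2^A$ has nonempty convex values, each $K^{-1}(y)$ is open in $A$, and $\mathrm{cl}K$ is upper semicontinuous (usc);
- $T:A\to2^B$ is usc with nonempty closed values, where $B$ is a compact Hausdorff space of linear maps $X\to Y$ such that $(t,x)\mapsto tx$ is continuous on $B\times A$.

We study the problem of [5, Subsection 3.1] with $g$ the identity:

(QVI$^\varepsilon$) Find $\bar x\in\mathrm{cl}K(\bar x)$ such that $\forall y\in K(\bar x)$, $\exists t\in T(\bar x)$,
$$\rho(t(y-\bar x))\le\varepsilon .$$

Since $\rho$ is homogeneous, a scale must be fixed. Admissible data are *normalized* if $\|t(y-x)\|\le1$ whenever $x\in\mathrm{cl}K(x)$, $y\in K(x)$ and $t\in T(x)$. For such data the tolerance $\varepsilon=1$ is trivial.

An optimization problem with fixed constraints is described by its set $S\subseteq Y$ of objective values. Its critical tolerance is
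$$\sigma(S)=\inf_{x\in S}\sup_{y\in S}\rho(y-x).$$

**Definition 1.1.** For an ordering cone $C$, let
$$\varepsilon_{\rm opt}(C)=\sup\{\sigma(S)\mid \emptyset\ne S\subseteq B_Y\},$$
$$\varepsilon_{\rm lin}(C)=\sup\{\sigma(S)\mid S\subseteq B_Y\text{ a nonempty polytope}\},$$
$$\gamma(C)=\inf_{f\in Y^*\setminus\{0\}}\ \sup\{\rho(z)\mid z\in B_Y,\ f(z)\ge0\}.$$

Thus $\varepsilon_{\rm opt}$ is the threshold for all optimization problems with values in $B_Y$, with no regularity assumed, and $\varepsilon_{\rm lin}$ is the threshold for linear programs. As $\sigma$ is 2-Lipschitz for the Hausdorff distance, finite dimensional compact convex sets may replace polytopes in the definition of $\varepsilon_{\rm lin}$. The number $\gamma(C)\in[0,1]$ is the least ε for which $\{\rho\le\varepsilon\}$ contains half of the unit ball, by part (c) below.

**Lemma 1.1.**

(a) *If $V\subseteq B_Y$ is finite and $0\in\mathrm{conv}\,V$, then $\gamma(C)\ge\min_V\rho$.*

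(b) *If $0\le r<\gamma(C)$, there is a finite set $V$ with $0\in\mathrm{conv}\,V$ such that $\|z\|<1$ and $\rho(z)>r$ for all $z\in V$.*

(c) *The infimum defining $\gamma(C)$ is attained.*

(d) $\varepsilon_{\rm lin}(C)\le\varepsilon_{\rm opt}(C)\le2\gamma(C)$.

*Proof.* Each $f\in Y^*$ is nonnegative somewhere on $V$, which gives (a).

Consider the open set $U_r=\{z\mid\|z\|<1,\ \rho(z)>r\}$. If $0\notin\mathrm{conv}\,U_r$, some $f\ne0$ in $Y^*$ is negative on $U_r$. Then $\rho\le r$ on $B_Y\cap\{f\ge0\}$, so $\gamma(C)\le r$. This proves (b). By (a), the argument applies with $r=\gamma(C)$, which proves (c).

For (d), take $f$ from (c) and $u$ with $f(u)=1$. Given $S\subseteq B_Y$ and $\eta>0$, choose $x\in S$ with $f(x)\le\inf_Sf+\eta$. For $y\in S$ we have $f(y-x+\eta u)\ge0$, whence $\rho(y-x)\le2\gamma(C)+2\eta\|u\|$. Let $\eta\to0$. $\square$

The space $Y$ has *type* $p\in[1,2]$ with constant $c_p$ if $\mathbb E\|\sum\pm x_i\|^p\le c_p^p\sum\|x_i\|^p$ for all finite families $(x_i)$ and independent uniform signs. Let $p_Y$ be the supremum of such $p$. We say that $\ell_p$ is *finitely representable* in $Y$ if, for all $n$ and $\delta>0$, there is a linear map $J:\ell_p^n\to Y$ with $(1-\delta)\|a\|\le\|Ja\|\le\|a\|$. We use two classical theorems.

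**Theorem 1.1** (Browder [2]). *Let $A$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $Q:A\to2^A$ has nonempty convex values and each $Q^{-1}(y)$ is open in $A$, then $Q$ has a fixed point.*

**Theorem 1.2** (Maurey and Pisier [12]). *If $Y$ is an infinite dimensional Banach space, then $\ell_{p_Y}$ is finitely representable in $Y$.*

## 2. Main results

We first show that $\gamma(C)$ is the exact threshold for (QVI$^\varepsilon$). Letting either the operator or the constraint set vary is enough to reach it.

**Theorem 2.1.** *For an ordering cone $C$ and $\varepsilon\ge0$, the following are equivalent:*

(i) $\varepsilon\ge\gamma(C)$;

(ii) (QVI$^\varepsilon$) *is solvable for all normalized data;*

(iii) *it is solvable for all normalized data with $A$ a simplex, $K\equiv A$, and $T$ single-valued and continuous;*

(iv) *it is solvable for all normalized data with $A$ a simplex and $T$ single-valued and constant.*

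*Proof.* (i)⇒(ii). We scalarize and follow the fixed point argument of [5, Theorem 2.1]. Take $f$ from Lemma 1.1(c) and put
$$P(x)=\{y\in A\mid \max_{t\in T(x)}f(t(y-x))<0\},\qquad E=\{x\in A\mid x\in\mathrm{cl}K(x)\}.$$
The set $E$ is closed, $P(x)$ is convex, and $x\notin P(x)$. The maximum is usc in $x$, so each $P^{-1}(y)$ is open.

Let $Q=K\cap P$ on $E$ and $Q=K$ elsewhere. Then $Q$ has convex values and no fixed point, and $Q^{-1}(y)=K^{-1}(y)\cap(P^{-1}(y)\cup(A\setminus E))$ is open. By Theorem 1.1, $Q(\bar x)=\emptyset$ for some $\bar x$, and necessarily $\bar x\in E$. So each $y\in K(\bar x)$ has some $t\in T(\bar x)$ with $f(t(y-\bar x))\ge0$. Normalization gives $\rho(t(y-\bar x))\le\gamma(C)$.

Clearly (ii) implies (iii) and (iv). Now let $\varepsilon<\gamma(C)$. By Lemma 1.1(b), there are $z_1,\dots,z_n$, weights $\lambda_i>0$ of sum 1, and $\delta>0$ such that
$$\sum\lambda_iz_i=0,\qquad\|z_i\|\le1-\delta,\qquad\rho(z_i)>\varepsilon+\delta.$$
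Let $A\subseteq\mathbb R^n$ be the standard simplex, with vertices $e_i$.

*Failure of* (iii). Put
$$a_i(x)=\delta+x_i/\lambda_i,\qquad m(x)=\min_ia_i(x),\qquad\psi_i(x)=m(x)/a_i(x)\in(0,1],$$
and define $T(x)e_i=\psi_i(x)z_i$. Since $x_i=\lambda_i(a_i(x)-\delta)$,
$$T(x)x=m(x)\sum\lambda_iz_i-\delta\sum\lambda_i\psi_i(x)z_i .$$
Hence $\|T(x)x\|\le\delta$, and the data are normalized. For each $x$, some $i$ has $\psi_i(x)=1$. Then $\rho(T(x)(e_i-x))\ge\rho(z_i)-\delta>\varepsilon$, so $x$ is not a solution.

*Failure of* (iv). Let $T\equiv t$ with $te_i=z_i$. Put $\eta=\delta/(2n)$ and
$$b_i(x)=\lambda_i+\eta+\eta^{-1}(\lambda_i+\eta-x_i)^+,\qquad K(x)=\{y\in A\mid y_i<b_i(x)\ \forall i\}.$$
The map $K$ has convex values and an open graph, and $\lambda\in K(x)$. Thus $\mathrm{cl}K(x)$ is given by the nonstrict inequalities, so $\mathrm{cl}K$ has a closed graph and is usc.

If $x\in\mathrm{cl}K(x)$, then $x_i\le\lambda_i+\eta$ for all $i$. Hence $\sum|x_i-\lambda_i|\le\delta$ and $\|tx\|=\|t(x-\lambda)\|\le\delta$, so the data are normalized. Some $i$ has $x_i\le\lambda_i$. Then $b_i(x)>1$, so $e_i\in K(x)$, while $\rho(t(e_i-x))>\varepsilon$. $\square$

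**Remark 2.1.** The problems in (iv) are quasioptimization problems with linear objectives. Both counterexamples are single-valued, so they apply to all four formulations (QEP1)–(QEP4) of [5]. They also exclude ε-solutions of types 2 and 3, since these are ε-solutions of type 1.

Next we bound $\gamma(C)$ using linear programs alone. Define
$$b_N(Y)=\sup\mathbb E\|Z_1+\dots+Z_N\|,$$
where the $Z_k$ are independent and identically distributed, have mean zero, and take finitely many values in $B_Y$. If $Y$ has type $p$, symmetrization gives $b_N(Y)\le2c_pN^{1/p}$.

**Theorem 2.2.** *For every ordering cone $C$ and every integer $N\ge1$,*
$$\gamma(C)\le2b_N(Y)\big(\varepsilon_{\rm lin}(C)+1/N\big).$$

*Proof.* We may assume $\gamma(C)>0$. Let $0<r<\gamma(C)$ and take $V$ from Lemma 1.1(b). Let $Z,Z_1,Z_2,\dots$ be independent with a common mean zero distribution on $V$. Put $S_k=Z_1+\dots+Z_k$, $S_0=0$ and $b=b_N(Y)$. On $H=\mathrm{span}\,V$ consider the convex function
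$$\varphi(x)=\frac1N\sum_{k=0}^{N-1}\mathbb E\|x+S_k\|.$$
Jensen's inequality gives $\varphi(x)\ge\|x\|$ and $\varphi(0)\le\mathbb E\|S_N\|\le b$. Hence $M=\{x\in H\mid\varphi(x)\le2b\}$ is a nonempty compact convex subset of $2bB_Y$. By telescoping,
$$\mathbb E\varphi(x+Z)-\varphi(x)=\frac{\mathbb E\|x+S_N\|-\|x\|}N\le\frac bN .$$

Given $x\in M$, we can therefore choose $z\in V$ with $\varphi(x+z)\le2b+b/N$. Put $y=\frac N{N+1}(x+z)$. By convexity,
$$\varphi(y)\le\frac N{N+1}\Big(2b+\frac bN\Big)+\frac b{N+1}=2b,$$
so $y\in M$. Since $y-x=z-y/N$, we get $\rho(y-x)\ge r-2b/N$. Consequently
$$\varepsilon_{\rm lin}(C)\ge\sigma\Big(\frac1{2b}M\Big)\ge\frac r{2b}-\frac1N .$$
Let $r\to\gamma(C)$. $\square$

The matching examples rest on the following observation.

**Lemma 2.1.** *If no $N$ elements of $U$, repetitions allowed, have sum zero, then $\varepsilon_{\rm opt}(C)\le2/N$.*

*Proof.* Otherwise there are $x_0,\dots,x_N\in B_Y$ with $\rho(x_k-x_{k-1})>2/N$ for all $k$. The vectors $x_k-x_{k-1}-(x_N-x_0)/N$ then lie in $U$ and sum to zero. $\square$

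**Theorem 2.3.** *Let $\ell_p$ be finitely representable in $Y$, where $1\le p\le2$. Let $N\ge2$ and $0<r<N^{1/p-1}$. Then there is an ordering cone $C$, a finite union of closed convex cones with $C\cap-C=\{0\}$, such that*
$$\varepsilon_{\rm opt}(C)\le2/N,\qquad\gamma(C)\ge r.$$

*Proof.* In $\ell_p^n$, $n>N$, consider the unit vectors $e_1,\dots,e_n$ and $e_0=-n^{-1/p}\sum_{i\ge1}e_i$. Their convex hull contains 0.

Let $v=a_0e_0+\sum_{i\in I}a_ie_i$ be a convex combination of at most $N$ of them. Deleting from $e_0$ its coordinates in $I$ changes it by at most $\eta=(N/n)^{1/p}$ and makes the supports disjoint. Thus
$$\|v\|\ge(1-\eta)\|a\|_p-\eta\ge(1-\eta)N^{1/p-1}-\eta .$$
Take $n$ large and embed $\ell_p^n$ almost isometrically in $Y$. We obtain a finite $V\subseteq B_Y$ with $0\in\mathrm{conv}\,V$, such that every convex combination of at most $N$ elements of $V$ has norm greater than $r$.

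Let $D=\bigcup_{z\in V}\mathbb R_+(z+rB_Y)$ and $C=-D$. Each member of the union is a closed convex cone, because $\|z\|>r$. For $1\le k\le N$, $s_j>0$, $z_j\in V$ and $u_j\in B_Y$,
$$\Big\|\sum_{j=1}^ks_j(z_j+ru_j)\Big\|\ge\Big\|\sum_{j=1}^ks_jz_j\Big\|-r\sum_{j=1}^ks_j>0 .$$
With $k=2$ this gives $C\cap-C=\{0\}$, so $C$ is an ordering cone. With $k=N$, Lemma 2.1 applies. Finally $\rho\ge r$ on $V$, so $\gamma(C)\ge r$ by Lemma 1.1(a). $\square$

For $0<\varepsilon\le1$, take suprema over ordering cones in $Y$ and define
$$\Gamma_Y(\varepsilon)=\sup\{\gamma(C)\mid\varepsilon_{\rm opt}(C)\le\varepsilon\},\qquad\Gamma_Y^{\rm lin}(\varepsilon)=\sup\{\gamma(C)\mid\varepsilon_{\rm lin}(C)\le\varepsilon\}.$$

**Theorem 2.4.** *Let $Y$ be an infinite dimensional Banach space of type $p$ with constant $c_p$. For $0<\varepsilon\le1$,*
$$(\varepsilon/3)^{1-1/p_Y}\le\Gamma_Y(\varepsilon)\le\Gamma^{\rm lin}_Y(\varepsilon)\le16c_p\,\varepsilon^{1-1/p}.$$
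*Hence both functions are $\varepsilon^{1-1/p_Y+o(1)}$ as $\varepsilon\to0$. If $p_Y=1$, both are identically 1.*

*Proof.* For the lower bound, use Theorems 1.2 and 2.3 with $N=\lceil2/\varepsilon\rceil\le3/\varepsilon$. For the upper bound, use Theorem 2.2 with $N=\lceil1/\varepsilon\rceil\le2/\varepsilon$. The last assertions follow by taking $p$ arbitrarily close to $p_Y$ and recalling that $\gamma\le1$. $\square$

For an infinite dimensional space $L_s$ with $1<s<\infty$, the order is therefore exactly $\varepsilon^{1-1/\min\{s,2\}}$. In Hilbert spaces we also find the asymptotic constant of $\Gamma_Y$.

**Theorem 2.5.** *Let $Y$ be a Hilbert space.*

(i) *Every ordering cone satisfies $\varepsilon_{\rm lin}(C)\ge\sqrt{1+\gamma(C)^2}-1$.*

(ii) *For each $\delta>0$ there is $\gamma_0>0$, independent of $Y$, such that every ordering cone with $\gamma(C)\le\gamma_0$ satisfies $\varepsilon_{\rm opt}(C)\ge(1-\delta)\gamma(C)^2$.*

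(iii) *If $\dim Y=\infty$ and $0<r<1/\sqrt2$, there is an ordering cone with*
$$\gamma(C)=r,\qquad\varepsilon_{\rm opt}(C)=\sqrt{1+r^2}-\sqrt{1-r^2}.$$

*Consequently, if $\dim Y=\infty$, then $\Gamma_Y(\varepsilon)/\sqrt\varepsilon\to1$ as $\varepsilon\to0$.*

For (ii) we must build almost orthogonal vectors from an arbitrary set $V$ with $0\in\mathrm{conv}\,V$. The next lemma does this. It combines stratified sampling, as used by Makovoz [11], with the greedy ordering familiar from the Steinitz lemma (cf. [1]).

**Lemma 2.2.** *For $d\in\mathbb N$ and $0<\eta\le1$ there is $L_0(d,\eta)$ with the following property. Let $V$ be a finite subset of the unit ball of a Hilbert space with $0\in\mathrm{conv}\,V$. Let $P$ be an orthogonal projection of rank at most $d$, and let $L\ge L_0(d,\eta)$ be an integer. Then there are $z_1,\dots,z_L\in V$, with sum $s$, such that*
$$\|s\|^2\le(1+\eta)L,\qquad\|Ps\|^2\le\eta L,\qquad\|z_1+\dots+z_k\|\le3\sqrt L\quad(k\le L).$$

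*Proof.* Partition the unit ball of the range of $P$ into at most $J=J(d,\eta)$ cells of diameter at most $\eta/2$. Put $L_0=4J/\eta^2$.

Write $0=\sum_{z\in V}\lambda_zz$ as a convex combination. List $V$ cell by cell, according to the position of $Pz$. Let $Z:[0,1)\to V$ take the value $z$ on an interval of length $\lambda_z$, in this order. Put $z_k=Z(\xi_k)$, where the $\xi_k$ are independent and uniform on $[(k-1)/L,k/L)$.

Then $\mathbb Es=0$, so $\mathbb E\|s\|^2\le L$ by independence. For all but at most $J$ indices $k$, the vector $Pz_k$ stays in one cell. Hence $\mathbb E\|Ps\|^2\le\eta^2L/4+J$, and some outcome satisfies
$$\|s\|^2+\frac2\eta\|Ps\|^2\le L+\frac{\eta L}2+\frac{2J}\eta\le(1+\eta)L .$$
This gives the first two bounds.

The vectors $v_k=z_k-s/L$ have sum zero, and $\sum\|v_k\|^2\le L$. At any stage the unused ones sum to minus the current partial sum, so one of them has nonpositive inner product with it. Take that one next. In this order all partial sums of the $v_k$ have norm at most $\sqrt L$. Those of the $z_k$ have norm at most $\sqrt L+\|s\|\le3\sqrt L$. $\square$

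*Proof of Theorem 2.5.* In (i) and (ii) we may assume $\gamma(C)>0$.

(i) Let $0<r<\gamma(C)$, take $V$ from Lemma 1.1(b), and let $M$ be the unit ball of $\mathrm{span}\,V$. For $x\in M$ choose $z\in V$ with $\langle x,z\rangle\le0$. Then $y=(x+rz)/\sqrt{1+r^2}$ lies in $M$, and
$$\rho(y-x)\ge\frac{r^2}{\sqrt{1+r^2}}-\Big(1-\frac1{\sqrt{1+r^2}}\Big)=\sqrt{1+r^2}-1 .$$
Let $r\to\gamma(C)$.

Parts (ii) and (iii) share a construction. For $0<q<1$ put
$$\alpha=\sqrt{2(1-q^2)},\qquad\beta=1-q,\qquad h_j=-h_{-1-j}=\frac\alpha2q^j\quad(j\ge0).$$
Let $h'_j=h_j-h_{j-1}$ for $j\ne0$, and $h'_0=0$. Both sequences lie in $\ell_1(\mathbb Z)$, with $\|h\|_2=1$ and $\|h'\|_2=\beta$. For a bounded sequence $(u_n)_{n\in\mathbb Z}$ in $Y$, the vectors $x_n=\sum_jh_ju_{n-j}$ and $w_n=\sum_jh'_ju_{n-j}$ satisfy
$$x_n-x_{n-1}=\alpha u_n+w_n.\tag{1}$$

(ii) Choose $q$ close to 1 and $\tau>0$ small so that
$$\frac{(1-\tau)(1+q)}{2R}>1-\delta,\qquad\text{where }R=(1+\tau)(1+\beta)+3\alpha.\tag{2}$$
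Suppose that, for some $d$ and $0<\eta\le1$,
$$\|u_n\|^2\le1+\eta,\qquad|\langle u_m,u_n\rangle|\le\sqrt{2\eta}\quad(0<|m-n|\le d).\tag{3}$$
Then, for every $a\in\ell_1(\mathbb Z)$,
$$\Big\|\sum_ja_ju_{n-j}\Big\|^2\le(1+\eta)\|a\|_2^2+\sqrt{2\eta}\,\|a\|_1^2+2\sum_{|i-j|>d}|a_ia_j|.$$
We can thus fix $d$ and $\eta$, depending only on $q$ and $\tau$, so that (3) implies $\|x_n\|\le1+\tau$ and $\|w_n\|\le(1+\tau)\beta$ for all $n$.

For $r>0$ put
$$L=\Big\lceil\Big(\frac{2\beta}{\alpha r}\Big)^2\Big\rceil,\qquad m(r)=\frac{\alpha r}{\sqrt L}-\frac{(1+\tau)\beta}L .$$
As $r\to0$, we have $m(r)/r^2\to(1-\tau)\alpha^2/(4\beta)=(1-\tau)(1+q)/2$. By (2), there is $\gamma_0$ such that $L\ge L_0(d,\eta)$ and $m(r)/R\ge(1-\delta)r^2$ whenever $0<r\le\gamma_0$.

Now let $0<r<\gamma(C)\le\gamma_0$ and take $V$ from Lemma 1.1(b). Put $u_n=0$ for $n\le0$. For $n\ge1$, apply Lemma 2.2 to the projection onto $\mathrm{span}\{u_{n-1},\dots,u_{n-d}\}$. This gives $z_{n,1},\dots,z_{n,L}\in V$, and we set $u_n=L^{-1/2}\sum_kz_{n,k}$. Then (3) holds. Define
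$$y_{n,k}=x_{n-1}+\frac\alpha{\sqrt L}\sum_{j=1}^kz_{n,j}+\frac kLw_n\qquad(n\ge1,\ 0\le k\le L).$$
These points have norm at most $R$, and $y_{n,L}=y_{n+1,0}$ by (1). So they form an infinite sequence with steps $\alpha L^{-1/2}z_{n,k}+w_n/L$, on each of which $\rho\ge m(r)$. After division by $R$ we obtain $\varepsilon_{\rm opt}(C)\ge m(r)/R\ge(1-\delta)r^2$. Let $r\to\gamma(C)$.

(iii) Let $(e_i)_{i\in\mathbb Z}$ be orthonormal. Put $\theta=\arcsin r<\pi/4$ and
$$D_i=\{z\mid\langle z,e_i\rangle\ge\|z\|\cos\theta\},\qquad C=-\bigcup_iD_i .$$
Nonzero vectors in different $D_i$ make an angle of at least $\pi/2-2\theta>0$. Hence $C$ is an ordering cone, and any ball contained in $U$ lies in a single $D_i$. If $z\in D_i$ makes the angle $\phi$ with $e_i$, then
$$\rho(z)=\|z\|\sin(\theta-\phi).\tag{4}$$
In particular $\gamma(C)\le r$. Conversely, given $f\in Y^*$ and $u$ with $f(u)=1$, the vectors $e_i-f(e_i)u$ lie in $\ker f$. Since $f(e_i)\to0$ and $\rho(e_i)=r$, we get $\gamma(C)=r$.

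Put $\kappa=\sqrt{1+r^2}-\sqrt{1-r^2}$ and $q=\sqrt{(1-r^2)/(1+r^2)}$. Use (1) with $u_n=e_n$. Then $\|x_n\|=1$, $w_n\perp e_n$ and $\|w_n\|=\beta$. A direct computation gives $\alpha\sin\theta-\beta\cos\theta=\kappa>0$. Thus $x_n-x_{n-1}\in D_n$, and $\rho(x_n-x_{n-1})=\kappa$ by (4). Hence $\varepsilon_{\rm opt}(C)\ge\kappa$.

For the reverse inequality, let $0<\varepsilon<\varepsilon_{\rm opt}(C)$ and $N\ge1$. There are $y_0,\dots,y_N\in B_Y$ and indices $i(1),\dots,i(N)$ with
$$y_k-y_{k-1}+\varepsilon B_Y\subseteq D_{i(k)}.$$
Put $i(j)=0$ for all other $j\in\mathbb Z$. The sequence $g_j=rq^{|j|}$, familiar as the extremal in the discrete Agmon inequality [7], satisfies
$$\sum g_j^2=1,\qquad\sum(g_j-g_{j+1})^2=2-2\sqrt{1-r^4}=\kappa^2 .$$
Define unit vectors
$$f_k=\sum_i\Big(\sum_{j:\,i(j)=i}g_{j-k}^2\Big)^{1/2}e_i .$$
The reverse triangle inequality, applied to each coordinate, gives $\|f_k-f_{k+1}\|\le\kappa$. Also $\langle f_k,e_{i(k)}\rangle\ge g_0=\sin\theta$, so $\langle f_k,\cdot\rangle\ge0$ on $D_{i(k)}$. It follows that $\langle f_k,y_k-y_{k-1}\rangle\ge\varepsilon$. Summation by parts yields
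$$N\varepsilon\le\langle f_N,y_N\rangle-\langle f_1,y_0\rangle+\sum_{k=1}^{N-1}\langle f_k-f_{k+1},y_k\rangle\le2+(N-1)\kappa .$$
Letting $N\to\infty$ gives $\varepsilon\le\kappa$, which proves (iii).

Finally, by (i), a sufficiently small $\varepsilon_{\rm opt}(C)$ forces $\gamma(C)\le\gamma_0$. So (ii) gives $\limsup_{\varepsilon\to0}\Gamma_Y(\varepsilon)/\sqrt\varepsilon\le1$. Since $\kappa/r^2\to1$ as $r\to0$, (iii) gives the matching lower bound. $\square$

**Remark 2.2.** For linear programs in an infinite dimensional Hilbert space, (i) and (iii) place $\Gamma_Y^{\rm lin}(\varepsilon)/\sqrt\varepsilon$ asymptotically between 1 and $\sqrt2$. We have not determined this constant.

## 3. Applications

### 3.1. Approximate quasivariational inequalities

Corollary 3.1 of [5] asserts that (QVI$^\varepsilon$) is solvable when $\{\rho\le\varepsilon\}$ is convex, with no normalization of the data. In normed spaces this needs a further hypothesis, which we can now identify.

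**Corollary 3.1.** *Fix $\varepsilon>0$ and an ordering cone $C$. Problem* (QVI$^\varepsilon$) *is solvable for all admissible data if and only if $\mathrm{int}\,C\subseteq\{f>0\}$ for some $f\in Y^*$. When $\{\rho\le\varepsilon\}$ is convex, this happens only if $\mathrm{int}\,C$ is an open half-space.*

*Proof.* Admissible data are bounded by compactness, and $T$ may be multiplied by any positive number. By Theorem 2.1, solvability for all admissible data is therefore equivalent to $\gamma(C)=0$. By Lemma 1.1(c), this means $\{f\ge0\}\subseteq Y\setminus U$ for some $f\neq0$.

If $\{\rho\le\varepsilon\}$ is convex, then by homogeneity so is $Y\setminus U=\bigcap_{s>0}\{\rho\le s\}$. A convex cone other than $Y$ that contains $\{f\ge0\}$ equals it. $\square$

**Example 3.1.** Let $Y=\ell_p^m$ with $m\ge2$ and $1\le p<\infty$, and let $C=\{z\mid\max_iz_i\ge0\}$. Then $Y\setminus U=\mathbb R_+^m$, so exact solutions are ideal solutions, and $\rho(z)=\|z^-\|$ is convex. The exact tolerance for normalized problems is
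$$\gamma(C)=\big(1+(m-1)^{1-p}\big)^{-1/p}.$$
Indeed, if $\sum z_i\ge0$ and $z^-\ne0$, Hölder's inequality gives $\|z^+\|^p\ge(m-1)^{1-p}\|z^-\|^p$. This proves the upper bound. For the lower bound, apply Lemma 1.1(a) to the normalized permutations of $(1-m,1,\dots,1)$.

### 3.2. Approximate cores of voting rules

Let $\mathcal W$ be a nonempty family of nonempty subsets of $\{1,\dots,m\}$, the winning coalitions, with empty intersection. In $Y=\ell_\infty^m$ put
$$C=\bigcup_{I\in\mathcal W}\{z\mid z_i\ge0\ \forall i\in I\}.$$
Then $\rho(z)=\max_{I\in\mathcal W}\min_{i\in I}z_i^-$. So an alternative is an ε-solution when no winning coalition can lower the cost of each of its members by more than ε.

The Nakamura number $\nu$ is the least number of winning coalitions with empty intersection [13]. Its linear programming relaxation is
$$\nu^*=\min\Big\{\sum_{I\in\mathcal W}w_I\ \Big|\ w\ge0,\ \sum_{I\not\ni i}w_I\ge1\ \forall i\Big\}>1 .$$

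**Corollary 3.2.** *For this cone,*
$$\varepsilon_{\rm opt}(C)=\frac2{\nu-1},\qquad\gamma(C)=\min\Big\{1,\frac1{\nu^*-1}\Big\}.$$

*Proof.* Any $\nu-1$ elements of $U$ have a common negative coordinate, so Lemma 2.1 gives $\varepsilon_{\rm opt}(C)\le2/(\nu-1)$.

For the converse we use the classical cyclic profile. Take winning coalitions $I_1,\dots,I_\nu$ with empty intersection, and choose $k(i)$ with $i\notin I_{k(i)}$. Define $x_k\in B_Y$ by
$$x_k(i)=1-\frac2{\nu-1}\big((k-k(i))\bmod\nu\big).$$
Then $x_\nu=x_0$, and $x_k-x_{k-1}$ equals $-2/(\nu-1)$ on $I_k$. This proves the first formula.

For a probability $\pi$ on $\mathcal W$, put $\mu_i=\pi\{I\mid i\notin I\}$. Then $\max_\pi\min_i\mu_i=1/\nu^*$. Let $0\le r<\gamma(C)$. To each vector given by Lemma 1.1(b), assign a winning coalition on which it is below $-r$. The convex weights induce a probability $\pi$ with $0\le\mu_i-r(1-\mu_i)$ for all $i$. Hence $r\le1/(\nu^*-1)$.

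Conversely, take an optimal $\pi$ and $r=\min\{1,1/(\nu^*-1)\}$. Put $z_I(i)=-r$ for $i\in I$, and $z_I(i)=r(1-\mu_i)/\mu_i$ otherwise. Then $z_I\in B_Y$, $\rho(z_I)\ge r$ and $\sum\pi(I)z_I=0$. Lemma 1.1(a) gives $\gamma(C)\ge r$. $\square$

For voting rules, the gap between the two thresholds is thus governed by the integrality gap of a set covering problem (cf. [6]).

**Example 3.2.** Let the voters be the $k$-element subsets of $\{1,\dots,2k\}$. For each $j$, let the voters not containing $j$ form a winning coalition. Then $\nu=k+1$ and $\nu^*\le2$, so
$$\varepsilon_{\rm opt}(C)=2/k,\qquad\gamma(C)=1.$$
With at most $4^k$ criteria, every optimization problem with values in $B_Y$ has ε-solutions for all $\varepsilon>2/k$. Yet for each $\varepsilon<1$, some normalized variational inequality on a simplex, with a continuous single-valued operator, has no ε-solution.

## References

[1] F.A. Behrend, The Steinitz–Gross theorem on sums of vectors, Canad. J. Math. 6 (1954) 108–124.

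[2] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968) 283–301.

[3] G.Y. Chen, Existence of solutions for a vector variational inequality: an extension of the Hartmann–Stampacchia theorem, J. Optim. Theory Appl. 74 (1992) 445–456.

[4] J. Greenberg, Consistent majority rules over compact sets of alternatives, Econometrica 47 (1979) 627–636.

[5] N.X. Hai, P.Q. Khanh, The existence of ε-solutions to general quasiequilibrium problems. Statement numbers refer to the manuscript version.

[6] L. Lovász, On the ratio of optimal integral and fractional covers, Discrete Math. 13 (1975) 383–390.

[7] A. Ilyin, A. Laptev, S. Zelik, Sharp interpolation inequalities for discrete operators and applications, Bull. Math. Sci. 5 (2015) 19–57.

[8] G. Ivanov, No-dimension Tverberg's theorem and its corollaries in Banach spaces of type $p$, arXiv:1912.08561.

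[9] G. Ivanov, V. Kadets, Optimality of no-dimensional bounds in Banach spaces, arXiv:2607.04093.

[10] S. Le Roux, A. Pauly, J.-F. Raskin, Minkowski games, arXiv:1609.07048.

[11] Y. Makovoz, Random approximants and neural networks, J. Approx. Theory 85 (1996) 98–109.

[12] B. Maurey, G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, Studia Math. 58 (1976) 45–90.

[13] K. Nakamura, The vetoers in a simple game with ordinal preferences, Internat. J. Game Theory 8 (1979) 55–61.

[14] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, Exposé V, École Polytechnique, Palaiseau.

[15] N. Schofield, Social equilibrium and cycles on compact sets, J. Econom. Theory 33 (1984) 59–71.

[16] T. Tanaka, Approximately efficient solutions for vector optimization problems, RIMS Kôkyûroku 899 (1995).

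[17] N.C. Yannelis, N.D. Prabhakar, Existence of maximal elements and equilibria in linear topological spaces, J. Math. Econom. 12 (1983) 233–245.
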